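# Relations Among the Indices of a Weakly Homogeneous Generalized Variational Inequality on Finitely Many Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** A weakly homogeneous generalized variational inequality with maps $f,g$ has a nonempty compact solution set when its recession problem has only the zero solution and a nonzero index. We ask how the indices of one pair of leading terms on different convex sets are related, and answer the question for finite families in dimension at least two. Integers $d_1,\dots,d_m$ occur as the indices on closed convex cones $C_1,\dots,C_m$ if and only if some finite set of points with integer weights has total weight $d_i$ in each $C_i$. The points can be chosen so that their weights in the relative interiors give, up to sign, the indices for $(-f,g)$ wherever these are defined. The cones need not be polyhedral or smooth. We find all further restrictions when $g$ is the identity, and when the leading terms are polynomial maps of prescribed parity and unrestricted degree. As an application, we prove an existence theorem in which the Harker–Pang condition is required only on some pieces of the recession cone.

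**Keywords** Weakly homogeneous map · Generalized variational inequality · Topological degree · Valuation · Reciprocity · Harker–Pang condition

**Mathematics Subject Classification** 90C33 · 55M25 · 52B45

## 1 Introduction

Degree theory is one of the main sources of existence theorems for variational inequalities (VIs) and complementarity problems [1,4]. For problems with a homogeneous leading term, the relevant degree is determined by that term. This principle passed from linear to polynomial complementarity problems in [6,18], and Gowda and Sossa [7] established it for weakly homogeneous VIs; see also [13].

Zheng, Huang and Bai [22] extended it to the weakly homogeneous generalized variational inequality (WHGVI), which involves two maps $f,g$ and a closed convex set $K$. Suppose that the leading terms $f^\infty,g^\infty$ admit only the zero solution on the recession cone $K^\infty$. Then an integer $\operatorname{ind}(f^\infty,g^\infty,K^\infty)$ is defined, and the WHGVI is solvable if this integer is nonzero. Their Harker–Pang-type and Hartman–Stampacchia-type theorems give conditions under which it equals the degree of an injective $g^\infty$.

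These results, like the studies of the degree of a linear complementarity problem (LCP) in [15,21], treat one set at a time. For a pair of maps the dependence on the set is conspicuous: the index is the degree of $g^\infty$ when $K$ is compact, and the degree of $f^\infty$ when $K$ is the whole space. This suggests the following question, which we have not found in the literature.

*If the maps are fixed and the set varies, what do the indices on some sets say about the indices on others?*

We answer it for every finite family of sets in dimension $n\ge2$. Call a finitely supported integer-valued function $\mu$ a *charge*, and put $\mu(A)=\sum_{y\in A}\mu(y)$. Our contributions, in which all indices are assumed to be defined, are as follows.

(I) For every homogeneous pair and every finite family of closed convex cones, there is a charge $\mu$ with
$$\operatorname{ind}(f,g,C)=\mu(C),\qquad \operatorname{ind}(-f,g,C)=(-1)^{\dim C}\mu(\operatorname{ri}C)$$
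for all $C$ in the family. Conversely, every charge arises in this way (Theorem 3.2). So the indices obey exactly the linear relations and congruences that the indicator functions obey.

(II) We characterize the possible indices when $g$ is the identity (Theorem 3.3), and when $f,g$ are homogeneous polynomial maps of given parities and unrestricted degrees (Theorem 3.4).

(III) We determine on which members of a finite family one pair of leading terms can guarantee solvability for all continuous lower-order terms (Theorem 3.5). We also extend the Harker–Pang-type theorem of [22] to cases where the condition fails on part of the recession cone (Theorem 3.6).

The relations in (I) have precedents outside optimization. The additivity of normal cones is classical [19]. For subanalytic sets, additivity and the link between duality and a change of sign belong to the theory of normal and characteristic cycles [5,11]. Related index formulas appear in [10,16,20], and the second identity in (I) has the form of Ehrhart–Macdonald reciprocity [14]. We prove the relations for arbitrary convex cones and continuous pairs, and we show that there are no others.

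Section 2 contains notation and basic lemmas. Sections 3.1 and 3.2 prove (I), Sections 3.3 and 3.4 prove (II), and Section 3.5 proves (III). Section 4 concludes.

## 2 Preliminaries

Let $H$ be a real Hilbert space of finite dimension $n\ge2$, with unit sphere $S$. A *cone* is always nonempty, closed and convex. We write $C^*$ for the dual cone, $K^\infty$ for the recession cone, $\Pi_K$ for the projection, $\operatorname{ri}$ for the relative interior and $1_A$ for the indicator function with values $0,1$. Put $[m]=\{1,\dots,m\}$. The letter $G$ denotes an arbitrary abelian group. We use the standard properties of the degree [4,9] freely.

For continuous $f,g:H\to H$ and a nonempty closed convex set $K$, let $\operatorname{SOL}(f,g,K)$ be the set of $x$ such that
$$g(x)\in K,\qquad \langle f(x),y-g(x)\rangle\ge0\quad\forall y\in K.$$
It is the zero set of the natural map $\nu_K(f,g)$, where
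$$\nu_K(u,v):=v-\Pi_K(v-u).$$
A continuous map $f$ is *weakly homogeneous* if $f(x)=f^\infty(x)+o(\|x\|^\delta)$ as $\|x\|\to\infty$, with $f^\infty$ continuous and positively homogeneous of degree $\delta>0$. We take all such maps to be defined on $H$. A map given on a cone can be extended by composing it with the projection onto that cone.

For a cone $C$, put
$$\Gamma_C:=\nu_C^{-1}(0)=\{(u,v):u\in C^*,\ v\in C,\ \langle u,v\rangle=0\}.$$
Let $P=(f,g)$ consist of continuous positively homogeneous maps of positive degrees. We call $P$ *regular on $C$* if $\operatorname{SOL}(f,g,C)=\{0\}$, that is, if $P(S)\cap\Gamma_C=\emptyset$. The index of the natural map at $0$ is then
$$\operatorname{ind}(P,C)=\operatorname{ind}(f,g,C):=\deg\big(\nu_C\circ P:S\to H\setminus\{0\}\big).$$
Every continuous map $S\to H\times H$ extends homogeneously with any prescribed positive degrees. We therefore identify $P$ with its restriction to $S$ and call it simply a *pair*.

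Regularity and the index are unchanged by small uniform perturbations, and by multiplying $f$ or $g$ by a positive number. The index is constant along homotopies of regular pairs. More generally, if $X\subseteq H\times H$ misses $\Gamma_C$, then the index of $P:S\to X$ is an additive function of the homology class $[P]\in H_{n-1}(X)$.

We have $\nu_{-C}(-u,-v)=-\nu_C(u,v)$, and Moreau's decomposition gives $\nu_C(u,v)=\nu_{C^*}(v,u)$. Hence
$$\operatorname{ind}(-f,-g,-C)=(-1)^n\operatorname{ind}(f,g,C),\qquad \operatorname{ind}(f,g,C)=\operatorname{ind}(g,f,C^*).\tag{1}$$

**Lemma 2.1** [22, Theorem 3.1 and its proof] *Let $f,g$ be weakly homogeneous, with $(f^\infty,g^\infty)$ regular on $K^\infty$. Then $\operatorname{SOL}(f,g,K)$ is compact, and for every bounded open set $\Omega$ containing it,*
$$\deg(\nu_K(f,g),\Omega,0)=\operatorname{ind}(f^\infty,g^\infty,K^\infty).$$
*In particular, the solution set is nonempty if the index is nonzero.*

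The statement in [22] assumes a nonzero index, but the homotopy that proves the equality does not use this assumption.

For a nonempty bounded convex set $A$, put $\chi(A)=1$ if $A$ is compact and $\chi(A)=(-1)^{\dim A}$ if $A$ is relatively open. The next lemma and its proof are classical and go back to Hadwiger; see [12,19].

**Lemma 2.2** *For finitely many such sets $A_i$ and $a_i\in G$, the relation $\sum a_i1_{A_i}=0$ implies $\sum a_i\chi(A_i)=0$.*

*Proof* On each line parallel to the last coordinate axis, apply $\psi\mapsto\sum_t(\psi(t)-\psi(t+))$. This sends the indicator of a nonempty compact interval to $1$, and that of a nonempty bounded open interval to $-1$. It therefore sends $1_A$ to $\chi(A)\chi(\pi A)1_{\pi A}$, where $\pi$ forgets the last coordinate. Induction on the dimension finishes the proof. □

**Lemma 2.3** *Let $Z$ be a finite union of images of sets $\Gamma_C$ under maps $(u,v)\mapsto(\pm u,\pm v)$, and let $X=(H\times H)\setminus Z$.*

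(a) *Let $Y$ be a smooth manifold with $\dim Y\le n-1$, let $\mathscr A$ be a finite-dimensional vector space, and let $h:Y\times\mathscr A\to H\times H$ be a smooth submersion. Then $h(Y\times\{A\})\subseteq X$ for almost every $A$.*

(b) *Every pair is a uniform limit of smooth pairs with values in $X$, and $X$ is path connected.*

(c) *Given $P,Q:S\to X$ and a spherical cap $U$, there is $P':S\to X$ that equals $P$ outside $U$ and satisfies $[P']=[P]+[Q]$.*

*Proof* The set $\Gamma_C=\{(\Pi_Cz-z,\Pi_Cz):z\in H\}$ is a Lipschitz image of $H$. A submersion is locally a projection, so $h^{-1}(Z)$ is a countable union of Lipschitz images of subsets of $\mathbb R^k$, where $k=\dim Y+\dim\mathscr A-n<\dim\mathscr A$. Its projection to $\mathscr A$ is a null set, which proves (a).

For (b), apply (a) with $\mathscr A=H\times H$. First use $P(x)+A$ with $P$ smooth. Then use $(1-t)p+tq+t(1-t)A$ with $p,q\in X$ and $0<t<1$.

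Part (c) is the usual sum of two maps of spheres, joined along a path in $X$. □

## 3 Indices of WHGVIs on Several Convex Sets

### 3.1 Additivity and Reciprocity

The first lemma expresses an idea from the theory of weighted maps and symmetric products [2,3]. We include an elementary proof.

**Lemma 3.1** *Let $B$ be a $k$-dimensional cube, $k\ge1$, and let $\phi_1,\dots,\phi_m:\partial B\to\mathbb R^k\setminus\{0\}$ be Lipschitz. Suppose that $a_i\in G$ satisfy*
$$\sum_{i:\ \phi_i(x)=w}a_i=0\qquad\text{for all }x,w.\tag{2}$$
*Then $\sum a_i\deg\phi_i=0$. The same holds with a sphere in place of $\partial B$.*

*Proof* Condition (2) persists when all the $\phi_i$ are followed by one and the same map. So we may assume that they take values in the unit sphere $S^{k-1}$. If $k=1$ and $B=[s,t]$, then $\deg\phi_i=1_{\{1\}}(\phi_i(t))-1_{\{1\}}(\phi_i(s))$, and the claim follows.

Let $k\ge2$. Subdivide $\partial B$ into $(k-1)$-cubes $B'$ so small that $\bigcup_i\phi_i(B')\ne S^{k-1}$ for each $B'$. Choose $w\in S^{k-1}$ outside the null sets $\phi_i(\partial B')$. Then
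$$\deg\phi_i=\sum_{B'}\deg(\phi_i,\operatorname{ri}B',w).$$
For each $B'$, project stereographically from a point other than $w$ outside $\bigcup_i\phi_i(B')$, and translate the image of $w$ to $0$. Up to a sign independent of $i$, the terms belonging to $B'$ become degrees of Lipschitz maps $\partial B'\to\mathbb R^{k-1}\setminus\{0\}$ satisfying (2). By induction, their weighted sum is zero.

Finally, a sphere is bi-Lipschitz equivalent to $\partial B$. □

The next theorem needs no homogeneity.

**Theorem 3.1** *Let $f,g:H\to H$ be continuous, let $\Omega$ be bounded and open, and let $K_1,\dots,K_m$ be nonempty closed convex sets with $\operatorname{SOL}(f,g,K_i)\cap\partial\Omega=\emptyset$. If $a_i\in G$ and $\sum a_i1_{K_i}=0$, then*
$$\sum a_i\deg(\nu_{K_i}(f,g),\Omega,0)=0.$$
*In particular, if a pair $P$ is regular on cones $C_i$ with $\sum a_i1_{C_i}=0$, then $\sum a_i\operatorname{ind}(P,C_i)=0$.*

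*Proof* Fix $z,p\in H$. Take a closed ball $U$ about $p$ that misses every $K_i$ not containing $p$, and put
$$U_\eta=\{y\in U:\langle z-p,y-p\rangle\ge\eta\}.$$
For small $\eta>0$, convexity shows that $K_i$ meets $U_\eta$ exactly when $p\in K_i$ and $\Pi_{K_i}z\ne p$. Multiply $\sum a_i1_{K_i}=0$ by $1_U-1_{U_\eta}$ and apply Lemma 2.2. This gives
$$\sum_{i:\ \Pi_{K_i}z=p}a_i=0.$$
Taking $z=g(x)-f(x)$, we see that the maps $\phi_i=\nu_{K_i}(f,g)$ satisfy (2), whatever $f$ and $g$ are.

By uniform approximation on $\operatorname{cl}\Omega$, we may assume that $f,g$ are smooth. Choose finitely many cubes $B\subset\Omega$ of a fine grid such that the interior of their union contains all zeros of the $\phi_i$ in $\Omega$. For small $w$ outside the null sets $\phi_i(\partial B)$,
$$\deg(\phi_i,\Omega,0)=\sum_B\deg\big((\phi_i-w)|_{\partial B}\big).$$
Now apply Lemma 3.1 to each $B$. □

We next compare $f$ with $-f$. A cone is *simplicial* if it is generated by linearly independent vectors, and $\{0\}$ counts as simplicial. We write $\tau\le\sigma$ when $\tau$ is a face of $\sigma$.

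**Lemma 3.2** *Let a smooth pair $(f,g)$ be regular on all faces of a simplicial cone $\sigma$. Then $(-f,g)$ is regular on $\sigma$, and*
$$\operatorname{ind}(-f,g,\sigma)=\sum_{\tau\le\sigma}(-1)^{\dim\tau}\operatorname{ind}(f,g,\tau).\tag{3}$$

*Proof* Write $\sigma=A(\mathbb R^k_+\times\{0\})$ with $\det A>0$, and join the identity to $A$ by invertible maps $A_t$. Replacing $(\pm f,g,\tau)$ by $(\pm A_t^\top f,A_t^{-1}g,A_t^{-1}\tau)$ preserves regularity and deforms the natural map continuously. So we may assume that $\sigma=\mathbb R_+^k\times\{0\}$.

Call a Lipschitz function $h(s,t)$ on $\mathbb R^2$ *admissible* if its zeros lie in $\{t=0\}\cup\{s=0,\ t\ge0\}$. For admissible $h_1,\dots,h_k$, consider the map
$$\big(h_1(f_1,g_1),\dots,h_k(f_k,g_k),g_{k+1},\dots,g_n\big).$$
At a zero $x\in S$, we would have $g(x)\in\operatorname{ri}\tau$ and $f(x)\perp\tau$ for some face $\tau$, contrary to regularity. So this map has a degree on $S$, which we denote by $\Delta(h_1,\dots,h_k)$.

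Put $h^0=t$ and $h^\pm=\min(\pm s,t)$. The left side of (3) is $\Delta(h^-,\dots,h^-)$. The index of $(f,g)$ on a face is obtained by using $h^+$ in the coordinates of that face and $h^0$ in the others.

Fix all arguments of $\Delta$ but one. The functions
$$\max(h^+,h^-)=\min(|s|,t),\qquad \min(h^+,h^-)=\min(-|s|,t)$$
are admissible, and Lemma 3.1 gives
$$\Delta(h^+)+\Delta(h^-)=\Delta(\min(|s|,t))+\Delta(\min(-|s|,t)).$$
The last term is zero, since one coordinate of the map is never positive. The segment from $\min(|s|,t)$ to $h^0$ consists of admissible functions. Hence $\Delta(h^-)=\Delta(h^0)-\Delta(h^+)$. Expanding in all $k$ arguments yields (3). □

A general cone can have infinitely many faces. The following lemma shows that (3) nevertheless suffices. A *complete simplicial fan* is a finite family of simplicial cones, closed under taking faces, whose relative interiors partition $H$.

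**Lemma 3.3** *Suppose that*
$$\varphi=\sum_ia_i1_{C_i}=\sum_jb_j1_{\operatorname{ri}D_j},\tag{4}$$
*where the sums are finite, $C_i,D_j$ are cones and $a_i,b_j\in G$. Then $\varphi=\sum_{\sigma\in\Sigma}c_\sigma1_{\operatorname{ri}\sigma}$ for some complete simplicial fan $\Sigma$ and some $c_\sigma\in G$.*

*Proof* We show by induction on the ambient dimension that $\varphi$ is constant on each relatively open cell of some finite arrangement of linear hyperplanes. This is clear in dimension one.

Choose finitely many hyperplanes such that every intersection of cones from $\{C_i\}\cup\{D_j\}$ with empty interior lies in one of them. Let $y$ lie on none of these hyperplanes. Let $E$ be the intersection of the cones that contain $y$, with $E=H$ if there are none. Then $\operatorname{int}E\neq\emptyset$. In particular, $\operatorname{ri}D_j=\operatorname{int}D_j$ whenever $y\in D_j$. Take an open ball $U$ about $y$ that misses all the other cones.

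For $z\in U$ and $w\in\operatorname{int}E$, put $z_t=z+t(w-z)$.

- For small $t>0$, we have $z_t\in C_i$ if and only if $z\in C_i$, by convexity and closedness.
- For small $t<0$, we have $z_t\in\operatorname{ri}D_j$ if and only if $z\in\operatorname{ri}D_j$. One implication follows from openness. The other holds because $z$ lies between $z_t$ and $w$.

By (4), $\varphi(z_t)=\varphi(z)$ for small $|t|$. Thus $\varphi$ is constant on $U\cap\ell$ for every line $\ell$ that meets $\operatorname{int}E$. Choose a basis $v_1,\dots,v_n$ with $y+v_k\in\operatorname{int}E$. Near $y$, the function $\varphi$ is constant in each direction $v_k$, so it is constant near $y$. It is therefore constant on each open cell of the arrangement.

On each chosen hyperplane $L$, the restriction of $\varphi$ again has the form (4), because $L\cap\operatorname{ri}D_j$ is empty or equals $\operatorname{ri}(L\cap D_j)$. Apply the induction hypothesis in $L$, and extend the resulting hyperplanes of $L$ to hyperplanes of $H$ other than $L$. Adding all of these to the arrangement completes the induction.

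Adding the coordinate hyperplanes makes all cells pointed. A barycentric subdivision then gives $\Sigma$. □

### 3.2 A Complete Description of the Indices

In our main theorem, either list of cones may be empty.

**Theorem 3.2** *Let $C_1,\dots,C_m,D_1,\dots,D_l$ be cones in $H$, and let $d_i,e_j$ be integers. The following are equivalent.*

(a) *There is a pair $(f,g)$ that is regular on every $C_i$, with $(-f,g)$ regular on every $D_j$, such that*
$$\operatorname{ind}(f,g,C_i)=d_i,\qquad\operatorname{ind}(-f,g,D_j)=e_j\qquad\text{for all }i,j.$$

(b) *There is a charge $\mu$ on $H$ such that*
$$d_i=\mu(C_i),\qquad e_j=(-1)^{\dim D_j}\mu(\operatorname{ri}D_j)\qquad\text{for all }i,j.$$

*Proof* (a) ⇒ (b). Let $\Lambda\subseteq\mathbb Z^{m+l}$ be the subgroup generated by the vectors
$$\big((1_{C_i}(y))_i,(1_{\operatorname{ri}D_j}(y))_j\big),\qquad y\in H.$$
Put $G=\mathbb Z^{m+l}/\Lambda$, and denote the images of the unit vectors by $a_1,\dots,a_m,-b_1,\dots,-b_l$. Then (4) holds, and (b) is equivalent to
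$$\sum_ia_id_i=\sum_jb_j(-1)^{\dim D_j}e_j\quad\text{in }G.\tag{5}$$

Take $\Sigma$ and $c_\sigma$ from Lemma 3.3. By Lemma 2.3(b), we may assume that $f,g$ are smooth and that both $(\pm f,g)$ are regular on every $\sigma\in\Sigma$. For a simplicial cone,
$$1_{\operatorname{ri}\sigma}=\sum_{\tau\le\sigma}(-1)^{\dim\sigma-\dim\tau}1_\tau.$$
So Theorem 3.1 and Lemma 3.2 give
$$\begin{aligned}\sum_ia_id_i&=\sum_\sigma c_\sigma\sum_{\tau\le\sigma}(-1)^{\dim\sigma-\dim\tau}\operatorname{ind}(f,g,\tau)\\&=\sum_\sigma c_\sigma(-1)^{\dim\sigma}\operatorname{ind}(-f,g,\sigma).\end{aligned}\tag{6}$$

Next, multiply $\sum b_j1_{\operatorname{ri}D_j}=\sum c_\sigma1_{\operatorname{ri}\sigma}$ by the indicator of a sufficiently small open ball about an arbitrary point $y$. Lemma 2.2 yields
$$\sum_jb_j(-1)^{\dim D_j}1_{D_j}(y)=\sum_\sigma c_\sigma(-1)^{\dim\sigma}1_\sigma(y).$$
Theorem 3.1, applied to $(-f,g)$, now identifies the last sum in (6) with the right side of (5).

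(b) ⇒ (a). We first realize a unit charge at $y\in H$. For small $\varepsilon>0$, put
$$f(x)=\varepsilon x,\qquad g(x)=y+\varepsilon x\qquad(x\in S).$$
For a cone $C$, the natural map is $\varepsilon x+y-\Pi_Cy$. For small $\varepsilon$, it has no zero on $S$ and has degree $1_C(y)$.

For a cone $D$, the natural map of $(-f,g)$ is
$$\psi_\varepsilon(x)=y+\varepsilon x-\Pi_D(y+2\varepsilon x).$$
If $y\notin D$, it converges uniformly to a nonzero constant, so its degree is $0$ for small $\varepsilon$.

Suppose that $y\in D$. As $\varepsilon\downarrow0$, the sets $(D-y)/\varepsilon$ increase, and the closure of their union is the tangent cone $V$ of $D$ at $y$. The projections onto them converge pointwise to $\Pi_V$. They are nonexpansive, so the convergence is uniform on compact sets. Hence, uniformly on $S$,
$$\varepsilon^{-1}\psi_\varepsilon(x)\to\rho(x):=(x-\Pi_Vx)-\Pi_Vx.$$
This is the reflection map that appears for polyhedra in [10]. Its two terms are orthogonal, so $\|\rho(x)\|=1$. Thus $\psi_\varepsilon$ has no zero on $S$ for small $\varepsilon$, and $\deg\psi_\varepsilon=\deg\rho$.

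- If $y\in\operatorname{ri}D$, then $V=\operatorname{span}D$ and $\deg\rho=(-1)^{\dim D}$.
- Otherwise $V$ is not a subspace, so $V_0=V\cap(V\cap-V)^\perp$ is a nonzero pointed cone. The point $u$ of $\operatorname{conv}(V_0\cap S)$ nearest to $0$ is nonzero and lies in $V\cap V^*$. Then $\langle u,\rho(x)\rangle\le0$ for all $x$, so $\deg\rho=0$.

In all cases $\operatorname{ind}(-f,g,D)=(-1)^{\dim D}1_{\operatorname{ri}D}(y)$. One $\varepsilon$ works for all the given cones.

Finally, the pairs satisfying the regularity requirements in (a) are exactly the maps from $S$ to a set $X$ of the kind in Lemma 2.3. Their homology classes form a group: sums come from Lemma 2.3(c), negatives from a reflection of $S$, and zero from a constant map. The indices are additive in the class, so every charge is realized. □

**Remark 3.1** Let $M$ be a matrix all of whose principal submatrices are $R_0$-matrices. On the faces of $\mathbb R^n_+$, the indices of $(Mx,x)$ are the LCP degrees of these submatrices. In this case (3) reads
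$$\deg(-M)=\sum_{\alpha\subseteq[n]}(-1)^{|\alpha|}\deg M_{\alpha\alpha},$$
where the empty matrix has degree $1$.

### 3.3 Ordinary Variational Inequalities

We now take $g=\mathrm{id}$, which is the setting of [7]. Given cones $C_1,\dots,C_m$ and $y\in S$, let $C(y)$ be the intersection of those $C_i$ that contain $y$, with $C(y)=H$ if there are none. Call $y$ *rigid* if $\dim C(y)=1$. There are finitely many rigid points.

**Theorem 3.3** *For integers $d_1,\dots,d_m$, the following are equivalent.*

(a) *Some pair $(f,\mathrm{id})$ is regular on every $C_i$ and has index $d_i$ there.*

(b) *There is a charge $\mu$ on $S$ such that $d_i=1+\mu(C_i)$ for all $i$, and $\mu(y)\in\{-1,0\}$ at every rigid point $y$.*

*If all the sets $C_i\cap S$ lie in one open hemisphere, then $f$ in (a) can be taken to be a homogeneous polynomial map of any sufficiently large degree.*

*Proof* (a) ⇒ (b). After adding a small multiple of $\mathrm{id}$ to $f$, we have $\langle f(y),y\rangle\ne0$ at each rigid $y$. On the ray $\mathbb R_+y$, the linear homotopy from $f$ to $\pm\mathrm{id}$, with the sign of $\langle f(y),y\rangle$, is regular. So the index on this ray is $1$ or $0$. The index on $\{0\}$ is $1$.

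Apply Theorem 3.2 to the $C_i$, these rays and $\{0\}$. The resulting charge has weight $1$ at the origin. Moving its other points radially to $S$ gives $\mu$.

(b) ⇒ (a). A nonrigid point $y$ can be moved slightly into $S\cap\operatorname{ri}C(y)$ without changing which cones contain it. So assume that every nonrigid point $y$ of the support lies in $\operatorname{ri}C(y)$. Choose disjoint closed caps $U_y$ about the support points, with $U_y$ missing every $C_i$ that does not contain $y$.

Fix a support point $y$ and put $k=\mu(y)$. We construct a map $f_y$, equal to $\mathrm{id}$ outside $U_y$, such that
$$\operatorname{ind}(f_y,\mathrm{id},C_i)=1+k\,1_{C_i}(y)\qquad\text{for all }i.\tag{7}$$

*Step 1: a model on a line or a plane.* If $y$ is rigid, then $k=-1$. Put $L=\mathbb Ry$, $A=\{y\}$ and $p(ty)=-|t|y$. For $C_i\ni y$, the natural map of $(p,\mathrm{id})$ on $C_i\cap L$, taken in $L$, is $p$. Its degree is $0=1+k$.

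If $y$ is not rigid, choose a plane $L\subseteq\operatorname{span}C(y)$ containing $y$. Choose a short closed arc $A\subset L\cap S$ about $y$ that lies in the interior of the cap $U_y$ and in the interior of $C(y)\cap L$ relative to $L$. Let $p$ be a self-map of the circle $L\cap S$ of degree $1+k$ that is the identity outside $A$. Extend it homogeneously with degree one.

For $C_i\ni y$ and small $s>0$, the natural map of $(sp,\mathrm{id})$ on $C_i\cap L$ equals $sp$ on $A$. Outside $A$, it equals the natural map of $(s\,\mathrm{id},\mathrm{id})$. The latter has no zero on the circle, has degree $1$, and equals $s\,\mathrm{id}$ on $A$. Comparing winding numbers shows that $(p,\mathrm{id})$ is regular on $C_i\cap L$ with index $1+k$.

*Step 2: extension by a penalty.* Put $q(x)=\frac12\|x-\Pi_Lx\|^2$ and
$$F_\lambda(x)=p(\Pi_Lx)+\lambda\nabla q(x).$$
Fix $C=C_i\ni y$. For $t\ge0$, let
$$J_t(z)=\operatorname*{argmin}_{w\in C}\big\{\tfrac12\|w-z\|^2+tq(w)\big\}.$$
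This map is continuous in $(t,z)$ and nonexpansive in $z$. We have $J_0=\Pi_C$, and $J_t\to\Pi_{C\cap L}$ uniformly on compact sets as $t\to\infty$.

By the optimality condition for $J_t$, all the maps
$$x-J_t\big(x-F_{\lambda-t}(x)\big),\qquad0\le t\le\lambda,$$
have the same zero set $\operatorname{SOL}(F_\lambda,\mathrm{id},C)$. For $t=0$ we get the natural map. For $t=\lambda\to\infty$, the maps converge uniformly on $S$ to
$$\nu_{C\cap L}\big(p(\Pi_Lx),\Pi_Lx\big)+(x-\Pi_Lx).$$
This is the product of the natural map from Step 1 and the identity of $L^\perp$. Hence, for large $\lambda$, the pair $(F_\lambda,\mathrm{id})$ is regular with index $1+k$ on every $C_i\ni y$.

*Step 3: localization.* Choose a closed cap $U'$ in the interior of $U_y$, with $A$ in the interior of $U'$. We have
$$\langle F_\lambda(x),x\rangle=\langle p(\Pi_Lx),\Pi_Lx\rangle+2\lambda q(x).$$
On the closure of $S\setminus U'$, the first term equals $1$ wherever $q=0$. By compactness, the sum is positive on that closure for large $\lambda$.

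Take a continuous $\theta:S\to[0,1]$ that equals $1$ on $U'$ and $0$ outside $U_y$. Put $f_y=\theta F_\lambda+(1-\theta)\mathrm{id}$. The linear homotopy from $F_\lambda$ to $f_y$ is stationary on $U'$, and it has positive inner product with $x$ elsewhere. So it is regular on every $C_i\ni y$. If $y\notin C_i$, then $f_y=\mathrm{id}$ on $C_i\cap S$, and the linear homotopy to $\mathrm{id}$ gives index $1$. This proves (7).

Let $f=f_y$ on each $U_y$, and $f=\mathrm{id}$ elsewhere. This pair is regular on every $C_i$. Changes of degree made on disjoint caps add, so its indices are $1+\mu(C_i)$.

For the last assertion, note that regularity and the indices depend only on the values of $f$ on $\bigcup_iC_i\cap S$. Extend $f$ from this compact set to an even or an odd map on $S$, and approximate it by a polynomial map of the same parity. Multiplying its terms by powers of $\|x\|^2$ makes it homogeneous of any sufficiently large degree of that parity. □

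**Example 3.1** For the faces of $\mathbb R^n_+$, the rigid points are the coordinate unit vectors. By Möbius inversion, integers $(d_\alpha)_{\alpha\subseteq[n]}$ are the indices of the principal subproblems of some tensor complementarity problem if and only if $d_\emptyset=1$ and $d_{\{i\}}\in\{0,1\}$ for every $i$.

### 3.4 Polynomial Leading Terms

A homogeneous polynomial map is even or odd. The next theorem describes the full effect of this symmetry.

**Theorem 3.4** *Let $C_1,\dots,C_m$ be cones, and fix $c\in H$ outside the boundaries of all $C_i$ and $C_i^*$. Prescribe the parities of the degrees of $f$ and $g$. Integers $d_i$ are the indices of a homogeneous polynomial pair with these parities, regular on every $C_i$, if and only if there is a charge $\mu$ such that the following holds for all $i$.*

| $f$ | $g$ | $d_i$ |
|---|---|---|
| odd | odd | $1+\mu(C_i)+\mu(-C_i)$ |
| odd | even | $1_{C_i}(c)+\mu(C_i)+(-1)^{n+\dim C_i}\mu(\operatorname{ri}C_i)$ |
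| even | odd | $1_{C_i^*}(c)+\mu(C_i)+(-1)^{\dim C_i}\mu(-\operatorname{ri}C_i)$ |
| even | even | $(1+(-1)^n)\,\mu(C_i)$ |

*In that case all sufficiently large degrees of the prescribed parities can be used.*

*Proof* Let $T(u,v)=(\pm u,\pm v)$, with a minus sign for each odd map. Call a pair *symmetric* if $P(-x)=TP(x)$. By the approximation at the end of the preceding proof, continuous symmetric pairs and homogeneous polynomial pairs realize the same indices, and the assertion about degrees follows.

Let $X$ be the complement of $\bigcup_i(\Gamma_{C_i}\cup T\Gamma_{C_i})$. A symmetric pair is regular on all $C_i$ exactly when it takes values in $X$.

For the four rows, let $P_0(x)$ be $(x,x)$, $(x,c)$, $(c,x)$ and a constant in $X$, respectively. These pairs are regular, and their indices $b_i$ are $1$, $1_{C_i}(c)$, $1_{C_i^*}(c)$ and $0$. The first and last values are immediate. For the second, scale the pair to $(\varepsilon x,c)$ with $\varepsilon$ small. Its natural map is $\varepsilon x$ if $c\in\operatorname{int}C_i$, and it is close to a nonzero constant if $c\notin C_i$. The third value follows from (1).

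We claim that the indices of symmetric pairs are exactly
$$b_i+\operatorname{ind}(Q,C_i)+(-1)^n\operatorname{ind}(TQ,C_i),\tag{8}$$
where $Q$ ranges over all pairs $S\to X$.

Given $Q$, use Lemma 2.3(c) to add it to $P_0$ in a small cap, and make the symmetric change in the opposite cap. The antipodal map has degree $(-1)^n$, so the new pair has class $[P_0]+[Q]+(-1)^n[TQ]$. Its indices are (8).

Conversely, let $P_1:S\to X$ be symmetric. We may assume that it is smooth. Let $S_\pm$ be opposite closed hemispheres with common equator $S_0$. Let $\mathscr A$ be the space of symmetric pairs whose odd components are linear and whose even components are constant. The map
$$h(x,t,A)=(1-t)P_0(x)+tP_1(x)+t(1-t)A(x)$$
is a submersion on $S_0\times(0,1)\times\mathscr A$, since $A\mapsto A(x)$ is onto. By Lemma 2.3(a), we can fix $A$ such that $h$ maps $S_0\times[0,1]$ into $X$.

Let $Q$ be the restriction of $h$ to the sphere $\partial(S_+\times[0,1])$, oriented to agree with $S_+\times\{1\}$. Since $h(-x,t)=Th(x,t)$, the corresponding restriction for $S_-$ has class $(-1)^n[TQ]$. In the sum of the two cycles, the parts over the equator cancel. Thus
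$$[P_1]-[P_0]=[Q]+(-1)^n[TQ],$$
which proves the claim.

Write $Q=(f,g)$. By (1), the last term of (8) in the four rows is, respectively,
$$\operatorname{ind}(f,g,-C_i),\quad(-1)^n\operatorname{ind}(-f,g,C_i),\quad\operatorname{ind}(-f,g,-C_i),\quad(-1)^n\operatorname{ind}(f,g,C_i).$$
In each row, $Q(S)\subseteq X$ says exactly that the indices in (8) are defined. Theorem 3.2 describes their joint range and gives the table. □

For a subspace, the first row recovers the oddness of the degree given by Borsuk's theorem.

### 3.5 Existence Results

We say that a pair *guarantees solvability on $K$* if every WHGVI on $K$ with these leading terms has a solution. Arbitrary continuous lower-order terms are allowed in both maps.

**Theorem 3.5** *Let $K_1,\dots,K_m$ be nonempty closed convex sets, and let $J\subseteq[m]$. The following are equivalent.*

(a) *Some pair, regular on every $K_i^\infty$, guarantees solvability on $K_i$ exactly when $i\notin J$.*

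(b) *No function $1_{K_i^\infty}$ with $i\notin J$ is a real linear combination of the functions $1_{K_j^\infty}$, $j\in J$.*

*Proof* A pair $(f,g)$ that is regular on $K^\infty$ guarantees solvability on $K$ exactly when its index is nonzero. One direction is Lemma 2.1. If the index is zero, then $\nu_K(f,g)$ has degree zero on a large sphere and has no zeros outside it. By Hopf's extension theorem [9], there is a continuous compactly supported map $r$ such that $\nu_K(f,g)+r$ never vanishes. This sum equals $\nu_K(f+r,g+r)$, which proves the other direction.

By Theorem 3.2, (a) therefore means that some charge vanishes on $K_i^\infty$ exactly for $i\in J$. This clearly implies (b).

Conversely, regard the indicators as $0$–$1$ vectors indexed by the finitely many membership patterns of points of $H$. By (b), for each $i\notin J$ there is an integer vector orthogonal to the vectors indexed by $J$ but not to the $i$th one. A generic integer combination of these vectors gives the required charge. □

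For instance, suppose that $K_1\cup K_2$ is convex, and that a pair is regular on the recession cones of $K_1$, $K_2$, $K_1\cap K_2$ and $K_1\cup K_2$. By Theorem 3.1 and Lemma 2.1, the first two indices have the same sum as the last two. So the pair cannot guarantee solvability on exactly one entry of this list.

Recall from [22], which builds on [8], that $f$ satisfies the *Harker–Pang condition with respect to $g$ on $C$* if there is $x^*$ with $g(x^*)\in C$ such that
$$\{g(x)\in C:\langle f(x),g(x)-g(x^*)\rangle<0\}$$
is bounded.

**Theorem 3.6** *Let $f,g$ be weakly homogeneous, with $g^\infty$ injective. Let $K$ be a nonempty closed convex set with $K^\infty=C_1\cup\dots\cup C_m$ for some cones $C_i$. Suppose that each cone $C_I=\bigcap_{i\in I}C_i$, $\emptyset\ne I\subseteq[m]$, is of one of two types:*

(a) *$(f^\infty,g^\infty)$ is regular on $C_I$, and $f^\infty$ satisfies the Harker–Pang condition with respect to $g^\infty$ on $C_I$;*

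(b) *some nonzero $u\in C_I$ satisfies $\langle f^\infty(x),u\rangle<0$ whenever $x\ne0$ and $g^\infty(x)\in C_I$.*

*Put*
$$\kappa=\sum_{I:\ C_I\text{ of type (a)}}(-1)^{|I|-1}.$$
*Then $(f^\infty,g^\infty)$ is regular on $K^\infty$, with index $\kappa\deg(g^\infty|_S)=\pm\kappa$. If $\kappa\ne0$, then $\operatorname{SOL}(f,g,K)$ is nonempty and compact.*

*Proof* Let $C_I$ be of type (a), and let $x\in S$ with $g^\infty(x)\in C_I$. Since $g^\infty(x)\neq0$, the Harker–Pang condition gives
$$\langle f^\infty(tx),g^\infty(tx)-g^\infty(x^*)\rangle\ge0$$
for large $t$. Dividing by the leading power of $t$ and letting $t\to\infty$ gives $\langle f^\infty(x),g^\infty(x)\rangle\ge0$. So the homotopy $((1-t)f^\infty+tg^\infty,g^\infty)$ on $S$ is regular on $C_I$. The index is therefore $\deg(g^\infty|_S)$, which is $\pm1$ by injectivity.

If $C_I$ is of type (b), the homotopies $((1-t)f^\infty-tu,g^\infty)$ and $(-u,(1-t)g^\infty)$ are regular on $C_I$. They end at a constant pair, so the index is $0$.

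A solution on $K^\infty$ is a solution on some $C_i$, so the pair is regular on $K^\infty$. Apply Theorem 3.1 to the identity $1_{K^\infty}=\sum_I(-1)^{|I|-1}1_{C_I}$, and then use Lemma 2.1. □

For maps defined on $H$, the case of a single cone of type (a) is [22, Theorem 3.2]. The following example lies outside that theorem.

**Example 3.2** Let $K\subseteq\mathbb R^n$ be any closed convex set with $K^\infty=\mathbb R^n_+$. Put $y=g^\infty(x)=(x_1^3,\dots,x_n^3)$, $s=\sum_iy_i$ and
$$f_i^\infty(x)=2s-3y_i+r_i(x).$$
Here $r$ is any continuous positively homogeneous map of degree $3$ with $|r_i(x)|<s/8$ for $0\ne x\ge0$. For $n=3$ and $r=0$, the matrix acting on $y$ is Murty's [17]. Cover $\mathbb R^n_+$ by
$$C_0=\{y\ge0:\max_iy_i\le\tfrac34s\},\qquad C_i=\{y\ge0:y_i\ge\tfrac34s\}\quad(i\in[n]).$$

On $C_0$ with $s=1$, we have $\|y\|^2\le\frac58$, and so
$$\langle f^\infty(x),y\rangle>2-\tfrac{15}8-\tfrac18=0.$$
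Thus every subcone of $C_0$ is of type (a), with $x^*=0$. On $C_i$ with $s=1$, we have $f_i^\infty(x)<2-\frac94+\frac18<0$. So $C_i$ is of type (b), with $u$ the $i$th unit vector.

All intersections other than $C_1,\dots,C_n$ themselves lie in $C_0$. Hence $\kappa=1-n\ne0$, and the solution set is nonempty and compact for all lower-order terms. The Harker–Pang condition fails on $K^\infty$, because $\langle f^\infty,g^\infty\rangle<0$ at each coordinate unit vector.

## 4 Conclusions

In dimension at least two, the indices of a homogeneous pair on finitely many cones on which it is regular are exactly the weighted counts of finitely many points in those cones. Reversing the sign of $f$ replaces each cone by its relative interior, with the sign $(-1)^{\dim C}$. For ordinary VIs, the only additional restrictions occur at the origin and on one-dimensional intersections. For polynomial pairs of unrestricted degree, they come from parity alone. Additivity also lets one prove existence by examining pieces of the recession cone separately.

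The charge depends on the finite family, and our constructions give no bound on the polynomial degrees. We have not determined which indices occur for polynomial pairs of a fixed degree, even for linear pairs.

## References

1. Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)
2. Darbo, G.: Teoria dell'omologia in una categoria di mappe plurivalenti ponderate. Rend. Sem. Mat. Univ. Padova **28**, 188–220 (1958)
3. Dold, A., Thom, R.: Quasifaserungen und unendliche symmetrische Produkte. Ann. Math. **67**, 239–281 (1958)
4. Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems, vol. I. Springer, New York (2003)
5. Fu, J.H.G.: Curvature measures of subanalytic sets. Amer. J. Math. **116**, 819–880 (1994)
6. Gowda, M.S.: Polynomial complementarity problems. Pac. J. Optim. **13**, 227–241 (2017)
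7. Gowda, M.S., Sossa, D.: Weakly homogeneous variational inequalities and solvability of nonlinear equations over cones. Math. Program. **177**, 149–171 (2019)
8. Harker, P.T., Pang, J.-S.: Finite-dimensional variational inequality and nonlinear complementarity problems: a survey of theory, algorithms and applications. Math. Program. **48**, 161–220 (1990)
9. Hirsch, M.W.: Differential Topology. Springer, New York (1976)
10. Hug, D., Kabluchko, Z.: An inclusion-exclusion identity for normal cones of polyhedral sets. arXiv:1612.07915 (2016)
11. Kashiwara, M., Schapira, P.: Sheaves on Manifolds. Springer, Berlin (1990)
12. Lawrence, J.: A short proof of Euler's relation for convex polytopes. Canad. Math. Bull. **40**, 471–474 (1997)
13. Ma, X.X., Zheng, M.M., Huang, Z.-H.: A note on the nonemptiness and compactness of solution sets of weakly homogeneous variational inequalities. SIAM J. Optim. **30**, 132–148 (2020)
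14. Macdonald, I.G.: Polynomials associated with finite cell-complexes. J. London Math. Soc. (2) **4**, 181–192 (1971)
15. Morris, W.D.: On the maximum degree of an LCP map. Math. Oper. Res. **15**, 423–429 (1990)
16. Morse, M.: Singular points of vector fields under general boundary conditions. Amer. J. Math. **51**, 165–178 (1929)
17. Murty, K.G.: On the number of solutions to the complementarity problem and spanning properties of complementary cones. Linear Algebra Appl. **5**, 65–108 (1972)
18. Pham, T.-S., Nguyen, C.H.: Complementary problems with polynomial data. arXiv:1908.00332 (2019)
19. Schneider, R.: Convex Bodies: The Brunn–Minkowski Theory, 2nd edn. Cambridge University Press, Cambridge (2014)
20. Simsek, A., Ozdaglar, A., Acemoglu, D.: Generalized Poincaré–Hopf theorem for compact nonsmooth regions. Math. Oper. Res. **32**, 193–214 (2007)
21. Sridhar, R.: The degree of an exact order matrix. Math. Oper. Res. **21**, 427–441 (1996)
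22. Zheng, M.-M., Huang, Z.-H., Bai, X.-L.: Nonemptiness and compactness of solution sets to weakly homogeneous generalized variational inequalities. J. Optim. Theory Appl. **189**, 919–937 (2021)
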